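# Optimal Placement of Proximal Steps in Random Reshuffling and SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proximal SGD applies the proximal operator after every gradient step, whereas Proximal Random Reshuffling (ProxRR) applies it once per epoch. We determine what can be gained from any other arrangement. For smooth strongly convex losses, we construct a problem that is hard for every sequence of gradient and proximal steps, even one chosen with full knowledge of the problem. The order, stepsizes, placement and proximal weights may all vary, and minibatches may contain half of the data. Our lower bounds on the numbers of gradient and proximal evaluations are attained simultaneously, up to absolute constants. No arrangement needs fewer gradients than the better of ProxRR and Proximal SGD, apart from constant and logarithmic factors. However, an intermediate period can combine the gradient count of SGD with the proximal count of ProxRR. We also show that beating SGD requires nearly balanced passes over the data between projections, and we extend the lower bounds to strongly convex regularizers and federated learning.

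## 1 Introduction

We consider regularized finite-sum problems

$$
\min_{x\in\mathbb R^d}\ f(x)+\psi(x),\qquad f=\frac1n\sum_{i=1}^n f_i, \tag{1}
$$

where the losses are accessed through gradients and the regularizer through

$$
\operatorname{prox}_{\tau\psi}(x)=\arg\min_w\{\tau\psi(w)+\tfrac12\|w-x\|^2\}.
$$

Except in Section 5, we work with the following class.

**Assumption 1.** Each $f_i$ is $L$-smooth and $\mu$-strongly convex, and $\psi$ is proper, closed and convex. For given $G,\sigma,r_0>0$, the solution $x_*$ and the initial point $x_0$ satisfy

$$
\|\nabla f(x_*)\|\le G,\qquad \frac1n\sum_i\|\nabla f_i(x_*)-\nabla f(x_*)\|^2\le\sigma^2,\qquad \|x_0-x_*\|^2\le r_0 .
$$

The goal is squared distance at most $\varepsilon$ from $x_*$. Put $\kappa=L/\mu$ and

$$
A=\frac{\sigma^2}{\mu^2\varepsilon},\qquad D=\frac{G^2}{\mu^2\varepsilon},\qquad S=\sqrt{\kappa nA},\qquad B=\sqrt{\kappa D},\qquad \bar B=\min\{B,D\}.
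$$

Thus $A$ and $D$ grow as $1/\varepsilon$, while $S$ and $B$ grow as $1/\sqrt\varepsilon$. The letters $c,C$ denote positive absolute constants.

**Two placements.** Proximal SGD uses $\tilde O(\kappa+A)$ gradients and equally many proximal steps. Mishchenko, Khaled and Richtárik [1] proposed ProxRR, which uses $\tilde O(\kappa+S+nB)$ gradients and $n$ times fewer proximal steps. The term $S$ is already present in unregularized Random Reshuffling (RR) [2]. The term $nB$ is the price of postponing the proximal step, and it exceeds $S$ by a factor $\sqrt n$ when $G=\sigma$.

The authors of [1] raise the question of what the right proximal extension of RR is, and support their choice with an example. There are many alternatives. One could take a few proximal steps per epoch, damp them, vary their weights, or adapt the order to them. Any of these might conceivably remove $nB$ and keep the $1/\sqrt\varepsilon$ rate.

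**Known lower bounds.** Without a regularizer, constant-stepsize lower bounds for RR were proved in [3, 4, 5]. Cha, Lee and Yun [5] also treat arbitrary permutations, with an error bound that is smaller by a factor $n$. For composite problems, Liu and Zhou [6] left open whether the extra dependence on $\nabla f(x_*)$ can be removed.

The closest result to ours is due to Li [7], who showed that an error of order $\|\nabla f(x_*)\|^2/T^2$ after $T$ epochs is unavoidable for constant-stepsize ProxRR. That result fixes the placement, so it does not address the alternatives above. Ryu [8] proved an impossibility theorem in a similar spirit for resolvent splittings without extra storage, but it concerns exact fixed points rather than rates.

## 2 Contributions

**The complexity of all placements.** For minibatches of size at most $m\le n/2$, we show that the optimal numbers of gradient and proximal evaluations are of order

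$$
\begin{aligned}
K_*&=\kappa\log\frac{r_0}{\varepsilon}+\min\{A,\ S+nB\},\\
P_*&=\min\Big\{\bar B,\ \frac Am+\kappa\log\Big(2+\min\Big\{\frac{r_0}\varepsilon,\frac D\kappa\Big\}\Big)\Big\}.
\end{aligned}\tag{2}
$$

The lower bounds hold on one problem, for every individual run (Theorem 1). A single method attains both (Theorem 2), so there is no trade-off between the two costs.

**Where ProxRR can be improved.** At high accuracy its gradient bound is optimal up to the logarithm. At intermediate accuracy, a period strictly between $1$ and $n$ improves on both known methods by polynomial factors in $n$.

**Why whole passes are needed.** A run that is much faster than SGD must weight the data almost uniformly between consecutive projections (Theorem 4). Among periodic schemes, only periods divisible by $n$ can keep the $1/\sqrt\varepsilon$ rate.

**Other settings.** Theorems 3 and 5 give lower bounds for a strongly convex regularizer and for federated learning.

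## 3 Preliminaries

We study methods that keep one vector and apply to it either a gradient step or a possibly relaxed proximal step.

**Definition 1 (Run).** A *run* is a finite sequence $x_0,x_1,\dots$ in which each step has one of two forms.

- A *loss step* is $x_{t+1}=x_t-\sum_i\omega_{t,i}\nabla f_i(x_t)$, where $\omega_t\in\mathbb R^n_+$ has between $1$ and $m$ nonzero entries. Its stepsize is $\gamma_t=\sum_i\omega_{t,i}$.
- A *regularizer step* is $x_{t+1}=x_t+\alpha_t(\operatorname{prox}_{\tau_t\psi}(x_t)-x_t)$, where $\alpha_t,\tau_t>0$. For these steps we set $\omega_t=0$ and $\gamma_t=0$.

We write $K$ for the total number of nonzero weights and $P$ for the number of regularizer steps. The run is *$\varepsilon$-accurate* if some convex combination of its iterates is within $\sqrt\varepsilon$ of $x_*$.

The definition puts no restriction on how the choices are made. It covers ProxRR, its shuffle-once version, Proximal SGD, importance resampling and greedy orders. It also covers reflections and gradient steps on Moreau envelopes of $\psi$. It excludes negative weights and methods that combine several stored vectors, such as momentum, variance reduction and the normal-map method of [9].

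**The hard problem.** Write $x=(y,z,v)\in\mathbb R^n\times\mathbb R\times\mathbb R$. For a parameter $N>0$ chosen in the proofs, set

$$
\theta=\frac{\sqrt A}{N},\qquad \rho=\frac{128}{\sqrt{\min\{\kappa,D\}}},\qquad \lambda=\frac{16\mu}{\rho^2}.
$$

Define the cones $Q=\{(y,z):\|y\|_\infty\le\theta z\}$ and $X=Q\times\{0\}$, and let

$$
\begin{aligned}
f_i(x)={}&\frac\mu2\|x\|^2+\frac L8\operatorname{dist}^2((y,z),Q)+\frac\lambda2\big[(v-\rho z)_+^2+(-v-\rho z)_+^2\big]\\
&-Gv-\sigma\Big(y_i-\frac1n\sum_{k}y_k\Big),\\
\psi(x)={}&G\operatorname{dist}(x,X),\qquad x_0=(0,\sqrt{r_0},0).
\end{aligned}\tag{3}
$$

The solution is $x_*=0$. Informally, $y$ records how unevenly the losses have been used, and $v$ records how long the regularizer has been neglected. Pushing $y$ toward the cone increases $z$, and so does evaluating a gradient while $|v|$ is large. A regularizer step cannot reset $v$ without also pushing $y$. Early and late proximal steps therefore both create error in $z$.

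Piecewise quadratics that turn noise into bias appear in [4, 10]. The centered coordinate vectors in the linear term are a classical hard example for the Steinitz rearrangement problem. All proofs are in the supplementary material, and we have not optimized constants.

## 4 Theory for strongly convex losses

Our main result bounds both costs from below.

**Theorem 1.** Let $\kappa\ge100$, $n\ge2m$ and $r_0>4\varepsilon$. There is a problem in $\mathbb R^{n+2}$ satisfying Assumption 1, with a $G$-Lipschitz regularizer, on which the following hold.

1. Every $\varepsilon$-accurate run with stepsizes at most $1/(100\mu)$ satisfies
$$
K\ge c\min\{A,S+nB\},\qquad P+1\ge c\min\{\bar B,A/m\}. \tag{4}
$$
2. Every $\varepsilon$-accurate run with stepsizes at most $1/L$ satisfies $K\ge cK_*$ and $P+1\ge cP_*$.

Part 1 permits steps far longer than $1/L$. The theorem also applies to randomized methods. If the expected squared error is at most $\varepsilon/2$, then the run is $\varepsilon$-accurate with probability at least $1/2$, and the bounds follow for $\mathbb EK$ and $\mathbb EP$.

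The matching method combines known ingredients. It uses the limit-point analysis of [1, 2], standard restarts, and random skipping of the proximal step as in [11, 12].

> **Algorithm 1 (one round).** The parameters are a stepsize $\gamma$, a period $b$ and a probability $p$.
>
> 1. Take $b$ gradient steps of size $\gamma$. Use either minibatches of $m'\le m$ independent uniform samples, or $b/n$ randomly reshuffled passes.
> 2. With probability $p$, apply $\operatorname{prox}_{(b\gamma/p)\psi}$.

**Theorem 2.** Let Assumption 1 hold, with $n\ge2m$ and $r_0>4\varepsilon$. There is a sequence of rounds of Algorithm 1, with stepsizes at most $1/(2L)$, whose last iterate $x$ satisfies

$$
\mathbb E\|x-x_*\|^2\le\varepsilon,\qquad K\le CK_*,\qquad \mathbb EP\le CP_* .
$$

Its parameters depend only on $n,m,L,\mu,G,\sigma,r_0,\varepsilon$.

Omitting the terms of the form $\kappa\log(\cdot)$, the three regimes are as follows.

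| Regime | Sampling | Period | $K$ | $P$ |
|---|---|---|---|---|
| $\kappa+A/m\le\bar B$ | independent | $1$ | $A$ | $A/m$ |
| otherwise, $A\le S+nB$ | independent | tuned | $A$ | $\bar B$ |
| $A>S+nB$ | reshuffled | multiple of $n$ | $S+nB$ | $\bar B$ |

**Comparison with ProxRR.** For small $\varepsilon$ the last row applies, so neither $S$ nor $nB$ can be reduced. The proximal count of ProxRR is also optimal, up to its logarithm, when $nG^2\ge\sigma^2$. For smaller $G$, several epochs should share one proximal step. In this regime the hard problem does not depend on $\varepsilon$, which gives the following statement.

**Corollary 1.** Let $\kappa\ge100$ and $n\ge2m$. There are a fixed problem satisfying Assumption 1 and a number $\varepsilon_0>0$ such that every run with stepsizes at most $1/(100\mu)$ ends at a point $x$ with

$$
\|x-x_*\|^2\ge\min\Big\{\varepsilon_0,\ \frac{c\kappa}{\mu^2}\Big(\frac{n\sigma^2+n^2G^2}{K^2}+\frac{G^2}{(P+1)^2}\Big)\Big\}.
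$$

**Comparison with Proximal SGD.** Take $m=1$, $D\ge\kappa$ and $B\le A\le nB$, with $B$ large. By Theorem 1, ProxRR needs $K=nP=\Omega(nB)$ gradients, and Proximal SGD needs $P=K=\Omega(A)$ proximal steps. A period of order $A/B$ needs only $\tilde O(A)$ gradients and $O(B)$ proximal steps. At $A=\sqrt nB$, it improves one cost of each method by a factor $\sqrt n$ and matches the other, up to logarithms.

## 5 Theory for a strongly convex regularizer

Theorems 4 and 5 of [1] place the strong convexity in $\psi$. A heavily weighted proximal step then contracts by itself, so we tie its weight to the preceding gradient steps.

Call a run *matched* if every regularizer step has $\alpha_t=1$ and a weight $\tau_t$ that is at most both $1/(100\mu)$ and the total stepsize since the previous regularizer step, or since the start. ProxRR and Proximal SGD with their tuned constant stepsizes are matched when $\varepsilon$ is small.

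**Theorem 3.** Let $\kappa\ge100$, $n\ge2m$ and $r_0>4\varepsilon$. Modify Assumption 1 so that the losses are convex and $\psi$ is $\mu$-strongly convex. There is such a problem on which every matched $\varepsilon$-accurate run with stepsizes at most $1/(100\mu)$ satisfies (4).

## 6 Extensions

**Balanced passes.** The construction also shows what a fast run must look like. A *segment* $I$ consists of the loss steps between two consecutive regularizer steps. Let $\omega_I=\sum_{t\in I}\omega_t$ and $h_I=\sum_{t\in I}\gamma_t$. For a nonempty segment, define its *imbalance* by

$$
\delta_I=\frac12\sum_{i=1}^n\Big|\frac{\omega_{I,i}}{h_I}-\frac1n\Big|.
$$

Every segment of ProxRR has imbalance zero.

**Theorem 4.** Let $\kappa\ge100$, $r_0>4\varepsilon$, $\bar B\ge2^{16}$ and $\delta\in(0,1]$. There is a problem satisfying Assumption 1, with $\psi$ the indicator of a polyhedral cone, that has the following property. Suppose an $\varepsilon$-accurate run has all $\alpha_t=1$, stepsizes at most $1/(100\mu)$, and

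$$
K\le(\delta/160)^2A .
$$

Then it contains a stretch of consecutive segments with

$$
\sum_I h_I\ge\frac1{6\mu}\qquad\text{and}\qquad \sum_I h_I\delta_I<\delta\sum_Ih_I .
$$

**Periodic schemes.** Suppose a projection follows every $b$ single-sample steps, with equal stepsizes within each segment. If $n$ does not divide $b$, each sample count differs from $b/n$ by at least $1/n$, so $\delta_I\ge1/(2b)$. If $b<n$, we also have $\delta_I\ge1-b/n$.

Every fixed period that is not a multiple of $n$ therefore has worst-case complexity $\Omega(1/\varepsilon)$. Even two evenly spaced projections per epoch require $\Omega(A)$ gradients, whatever the order of the data.

## 7 Federated learning

Suppose $M$ clients hold $n$ losses each, and the objective is the mean of all $nM$ losses plus $\psi$. In a *federated run*, all clients start at $x_0$, and two operations may be interleaved arbitrarily.

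- In a local step, each client takes a gradient step on one of its own losses, with a stepsize shared by all clients.
- In a communication round, the server averages the models, applies a regularizer step and broadcasts the result.

Accuracy is defined through the averaged models. FedRR [1] is the case of one round per local epoch.

**Theorem 5.** Let $\kappa\ge100$, $n\ge2$ and $r_0>4\varepsilon$. There is a federated problem whose $nM$ losses and regularizer satisfy Assumption 1, and in which each client's gradients at $x_*$ have variance at most $\sigma^2$ and a mean of squared norm at most $G^2+\sigma^2/n$. On this problem, every $\varepsilon$-accurate federated run with stepsizes at most $1/(100\mu)$ takes at least

$$
c\min\{A/M,\ nB\}\ \text{ local steps}\qquad\text{and}\qquad c\min\{A/M,\ \bar B\}-1\ \text{ rounds}.
$$

When $nG^2\ge\sigma^2$ and $\varepsilon$ is small, Theorem 2 and Lemma 3 of [1] give $\tilde O(nB)$ local steps and $\tilde O(B)$ rounds for FedRR on this class. Both counts are therefore optimal among federated runs, up to logarithms. Without a regularizer, more frequent synchronization reduces the heterogeneity term of local RR [13]. With a general regularizer, no communication schedule removes the term $nB$ at high accuracy.

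# Supplementary Material

## A Properties of the hard problem

In Sections A–C we have $\kappa\ge100$, and all stepsizes are at most $1/(100\mu)$. We write $Z=\sqrt\varepsilon$, so that $\sigma=\mu Z\sqrt A$ and $G=\mu Z\sqrt D$.

Each $f_i$ in (3) is $\mu$-strongly convex. The distance term has gradient $\frac L4(\mathrm{Id}-\Pi_Q)$, where $\Pi_Q$ is the projection onto $Q$, and is $L/4$-smooth. The two squared positive parts together have smoothness constant at most $2\max\{\lambda,\lambda\rho^2\}\le0.32L$. Hence $f_i$ is $L$-smooth.

We have $\nabla f(0)=(0,0,-G)$. Since $\psi(x)\ge Gv$ and $\psi(0)=0$, the vector $(0,0,G)$ lies in $\partial\psi(0)$, so $x_*=0$. The gradient variance there is $\sigma^2(1-1/n)$. This verifies Assumption 1.

For an iterate $x_t=(y_t,z_t,v_t)$, let $(\hat y_t,\hat z_t)=\Pi_Q(y_t,z_t)$ and define

$$
e_t=\|y_t-\hat y_t\|_1,\qquad u_t=(|v_t|-\rho z_t)_+ .
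$$

**Lemma 1.** Every iterate has $z_t>0$. There are numbers $\beta_t\ge0$, equal to $\gamma_tL/4$ on loss steps, such that

$$
z_{t+1}=(1-\gamma_t\mu)z_t+\theta\beta_te_t+\lambda\rho\gamma_tu_t, \tag{5}
$$

$$
\Big\|y_{t+1}-(1-\gamma_t\mu)y_t-\sigma\Big(\omega_t-\frac{\gamma_t}n\mathbf 1\Big)\Big\|_1\le\beta_te_t . \tag{6}
$$

For every index set $J$ with $|J|\le\theta^{-2}$,

$$
\sum_{i\in J}|y_{t,i}|\le\theta z_t|J|+2e_t,\qquad |v_t|\le\rho z_t+u_t. \tag{7}
$$

On regularizer steps $v_{t+1}=(1-\beta_t)v_t$, and on loss steps

$$
v_{t+1}\ge v_t+\gamma_t\big(G-\mu\rho z_t-(\mu+\lambda)u_t\big). \tag{8}
$$

*Proof.* The projection onto $Q$ clips each $y_i$ to $[-\theta\hat z,\theta\hat z]$, where $\hat z\ge0$ minimizes $(\hat z-z)^2+\sum_i(|y_i|-\theta\hat z)_+^2$. For $z\ge0$, stationarity gives $\hat z=z+\theta e$. Hence

$$
\sum_{i\in J}|y_i|\le\theta(z+\theta e)|J|+e,
$$

which proves the first part of (7). The second part follows from the definition of $u_t$.

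The proximal map of $\tau G\operatorname{dist}(\cdot,X)$ moves $x$ toward $\Pi_Xx$ by the distance $\min\{\tau G,\operatorname{dist}(x,X)\}$. Every regularizer step thus has the form $x+\beta(\Pi_Xx-x)$ with $\beta\ge0$, where $\Pi_Xx=(\hat y,\hat z,0)$. This gives the claims for regularizer steps. Differentiating (3) gives them for loss steps. Positivity of $z_t$ follows from (5) by induction. ∎

The remaining lower-bound arguments use the problem only through Lemma 1.

## B Key lemmas

### B.1 The final window

An $\varepsilon$-accurate run has an iterate with $z_t\le Z$. Let $t_1$ be the first such index. Let $t_0$ be the smallest index such that $z_t\le2Z$ for all $t_0\le t\le t_1$. The steps $t_0,\dots,t_1-1$ form the *window*, and $H$ denotes their total stepsize. Sums over $t$ are restricted to the window.

**Lemma 2.** We have

$$
H\ge\frac1{3\mu},\qquad \sum_t\beta_te_t\le U:=\frac{2\mu ZH}\theta,\qquad \sum_t\gamma_tu_t\le\frac{\rho ZH}8 .
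$$

*Proof.* Since $z_0>2Z$, we have $t_0\ge1$ and $z_{t_0-1}>2Z$. By (5), $z_{t_0}>1.98Z$. Also by (5),

$$
Z\ge z_{t_1}\ge z_{t_0}\prod_t(1-\gamma_t\mu)\ge z_{t_0}(1-\mu H),
$$

so $\mu H\ge0.49$. Summing (5) gives

$$
\theta\sum_t\beta_te_t+\lambda\rho\sum_t\gamma_tu_t=z_{t_1}-z_{t_0}+\mu\sum_t\gamma_tz_t\le2\mu ZH .
$$

The last two claims follow, using $\lambda\rho^2=16\mu$. ∎

### B.2 Cutting the window into blocks

A run may use many weak proximal steps in place of a few strong ones. The next lemma handles both cases at once. We *mark* some steps and cut the window immediately before each marked step. The resulting pieces are called *blocks*.

**Lemma 3.** Let $0<\eta\le1/4$, and let $\mathcal T$ be a set of window steps that includes all regularizer steps of the window. One can mark a subset of $\mathcal T$ so that:

1. the marked steps satisfy $\sum e_t\le U/\eta$;
2. in each block, the unmarked steps from $\mathcal T$ satisfy $\sum\beta_t\le\eta$;
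3. every step of $\mathcal T$ with $\beta_t\ge\eta$ is marked.

*Proof.* Lay half-open intervals of lengths $\beta_t$, $t\in\mathcal T$, end to end in time order. Mark $t$ if its interval meets the grid $\xi+\eta\mathbb Z$. Properties 2 and 3 hold for every $\xi$. If $\xi$ is uniform on $[0,\eta)$, step $t$ is marked with probability at most $\beta_t/\eta$. By Lemma 2, property 1 holds on average, and hence for some $\xi$. ∎

Fix such a marking. A block is *closed* if it begins with a marked step and is followed by a marked step. At most two blocks are not closed. For a block $I$, write

$$
h_I=\sum_{t\in I}\gamma_t,\qquad \omega_I(J)=\sum_{t\in I}\sum_{i\in J}\omega_{t,i}.
$$

### B.3 Closed blocks are nearly balanced

**Lemma 4.** For each closed block $I$, choose an index set $J_I$ with $|J_I|\le N^2/A$. Then

$$
\sum_{I\text{ closed}}\Big(\omega_I(J_I)-\frac{|J_I|}nh_I\Big)\le\Big(\frac{12}N\sum_I|J_I|+\frac{10N}{\eta A}\Big)H .
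$$

*Proof.* Let $I=\{s,\dots,s'-1\}$ and $J=J_I$. Summing the coordinates in $J$ of (6) over the block gives

$$
\sigma\Big(\omega_I(J)-\frac{|J|}nh_I\Big)\le\sum_{i\in J}\big(|y_{s,i}|+|y_{s',i}|\big)+\sum_{t\in I}\Big(\beta_te_t+\gamma_t\mu\sum_{i\in J}|y_{t,i}|\Big).
$$

Now use (7), together with $z_t\le2Z$, $|J|\le\theta^{-2}$ and $2\gamma_t\mu\le\beta_t$. The right side is at most

$$
4\theta Z|J|+2e_s+2e_{s'}+2\sum_{t\in I}\beta_te_t+\frac{2\mu Zh_I}\theta .
$$

Each marked step borders at most two closed blocks. By Lemmas 2 and 3, the sum over closed blocks is therefore at most

$$
4\theta Z\sum_I|J_I|+\Big(\frac4\eta+3\Big)U\le4\theta Z\sum_I|J_I|+\frac{5U}\eta .
$$

Finally, $4\theta Z/\sigma=4/(\mu N)\le12H/N$ and $U/\sigma=2HN/A$. ∎

### B.4 Blocks contain little stepsize

**Lemma 5.** Suppose $\bar B\ge2^{11}$, and let $\ell_0=2^{11}/(\mu\bar B)$. One can designate at most one loss step in each block so that, in any $q$ blocks, the undesignated steps have total stepsize at most $H/8+q\ell_0$.

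*Proof.* Since $\bar B=\sqrt{D\min\{\kappa,D\}}$, the parameters satisfy

$$
\frac{\mu\rho Z}G=\frac{128}{\bar B}\le\frac1{16},\qquad \frac{\lambda\rho Z}G=\frac{16}{\rho\sqrt D}\le\frac18 . \tag{9}
$$

Call a loss step *good* if $u_t\le2\rho Z$. By Lemma 2, the loss steps that are not good have total stepsize at most $H/16$.

In a block containing good steps, let $s$ and $s'$ be the first and last of them, and designate $s'$. By (7), both $|v_s|$ and $|v_{s'}|$ are at most $4\rho Z$. The regularizer steps between $s$ and $s'$ are unmarked, so any product of their factors $1-\beta_t$ lies in $[3/4,1]$. By (8) and (9), each loss step adds at least $\gamma_t(\frac78G-(\mu+\lambda)u_t)$ to $v$. Unrolling from $s$ to $s'$ gives

$$
\frac34\cdot\frac78\,G\sum_{s\le t<s'}\gamma_t\le8\rho Z+(\mu+\lambda)\sum_{s\le t<s'}\gamma_tu_t .
$$

Since $16\rho Z/G=\ell_0$, the undesignated good steps of this block have total stepsize at most

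$$
\ell_0+\frac{2(\mu+\lambda)}G\sum_{s\le t<s'}\gamma_tu_t .
$$

By Lemma 2 and (9), the second term sums over all blocks to at most $3H/64$. Adding the steps that are not good proves the claim. ∎

## C Proofs of Theorem 1 and Corollary 1

Choose

$$
N=\min\{A/640,\ S+n\bar B\},\qquad \eta=160N/A\le1/4 .
$$

Then $N^2/A\ge\min\{N/640,\kappa n\}$. Hence Lemma 4 applies to any sets with $|J_I|\le n/2$ and $\sum_I|J_I|\le N/640$, and it gives

$$
\sum_{I\text{ closed}}\omega_I(J_I)\le\Big(\frac12+\frac{12}{640}+\frac1{16}\Big)H\le0.6H. \tag{10}
$$

### C.1 Gradient evaluations

We show that $K\ge cN$, so we may assume $K\le N/640$. Apply Lemma 3 with $\mathcal T$ equal to the whole window. Call a block *short* if it is closed and evaluates at most $n/2$ gradients. The number $q$ of other blocks is at most $2K/n+2$.

Suppose that at most one loss step is designated in each of these $q$ blocks, and that their remaining steps have total stepsize at most $H/8+q\ell$. For a short block, let $J_I$ contain all indices used in it. For any other closed block, let $J_I$ be the minibatch of its designated step, or the empty set if there is none.

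These sets satisfy the conditions of (10). Thus the short blocks and the designated steps of closed blocks have total stepsize at most $0.6H$. The at most two remaining designated steps contribute at most $2/(100\mu)\le0.06H$. It follows that $H\le0.6H+0.06H+H/8+q\ell$, and so

$$
q\ell\ge\frac H5\ge\frac1{15\mu}. \tag{11}
$$

We use (11) with two designations.

First, designate the marked loss steps. Property 2 of Lemma 3 allows $\ell=4\eta/L$, so

$$
2K/n+2\ge q\ge\frac\kappa{60\eta}>6 .
$$

Hence $K\ge2n$ and $q\le3K/n$, which gives

$$
K\ge\frac{n\kappa}{180\eta}=\frac{S^2}{28800N}.
$$

Second, if $\bar B\ge2^{11}$, use the designation from Lemma 5. Then (11) gives $K\ge n\bar B/(45\cdot2^{11})$. If $\bar B<2^{11}$, the same inequality follows from $K\ge2n$.

Since $N\le S+n\bar B$, either $S\ge N/2$ or $n\bar B\ge N/2$. In both cases $K\ge cN$.

It remains to replace $\bar B$ by $B$. If $\bar B<B$, then $B<\kappa$. In that case either $A\le S$, or else $A>\kappa n$ and $S>\kappa n>nB$. Therefore

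$$
\min\{A,S+nB\}\le2\min\{A,S+n\bar B\},
$$

which proves the first bound in (4).

### C.2 Proximal evaluations

If $\bar B<2^{11}$, all the claimed bounds on $P+1$ are trivial. Otherwise, apply Lemma 3 with $\mathcal T$ equal to the regularizer steps of the window. There are at most $P+1$ blocks, of which at most $P$ are closed. Designate steps by Lemma 5, and let $J_I$ be their minibatches.

If $mP\le N/640$, then (10) applies. The argument leading to (11) gives $(P+1)\ell_0\ge1/(15\mu)$, so $P+1\ge c\bar B$. If $mP>N/640$, then $P\ge c\min\{A/m,\bar B\}$ because $n\ge m$. This completes the proof of (4).

### C.3 The logarithmic terms

Now suppose all stepsizes are at most $1/L$. By (5), every iterate has $z_t\ge(1-1/\kappa)^K\sqrt{r_0}$. Hence $K\ge c\kappa\log(r_0/\varepsilon)$, and together with (4) we get $K\ge cK_*$.

Let $P'$ be the number of regularizer steps in the window. Lemma 5, with the blocks of Section C.2, gives

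$$
\frac7{24\mu}\le\frac78H\le(P'+1)\Big(\ell_0+\frac1L\Big). \tag{12}
$$

In particular, $P+1\ge c\min\{\bar B,\kappa\}$.

Put $\Gamma=\min\{r_0/\varepsilon,D/\kappa\}$, and consider any integer $j\ge0$ with $4^j\le2^{-22}\Gamma$. Replacing $\varepsilon$ by $4^j\varepsilon$ leaves $\rho$ and $\lambda$ unchanged. Lemmas 2, 3 and 5 hold for every value of $\theta$, so (12) applies on the same problem to the window at level $2^jZ$. At that level $\ell_0\le1/L$, so this window contains at least $7\kappa/48-1\ge\kappa/8$ regularizer steps.

These windows are disjoint. Indeed, the window at level $2^{j+1}Z$ ends when $z$ first falls to that level, which is no later than the start of the window at level $2^jZ$. Thus $P\ge\frac\kappa8(\log_4\Gamma-11)$.

Using this bound for large $\Gamma$ and the previous one otherwise, we obtain

$$
P+1\ge c\min\{\bar B,\kappa\log(2+\Gamma)\}.
$$

Combining it with (4) proves $P+1\ge cP_*$. ∎

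### C.4 Proof of Corollary 1

Choose $\varepsilon_0$ so that $r_0>4\varepsilon$, $D\ge\kappa$ and $A\ge640(S+nB)$ for all $\varepsilon\le\varepsilon_0$. For these accuracies,

$$
\theta=\frac{\sigma}{\sqrt\kappa(\sqrt n\sigma+nG)},\qquad \rho=\frac{128}{\sqrt\kappa},
$$

so problem (3) is independent of $\varepsilon$. The bounds (4) become $K\ge c(S+nB)$ and $P+1\ge cB$. If $\|x-x_*\|^2\le\varepsilon_0$, apply them with $\varepsilon=\|x-x_*\|^2$, which is positive by Lemma 1, and solve for $\varepsilon$. ∎

## D Proof of Theorem 2

### D.1 One round

Let $g=\nabla f(x_*)$. Denote the inner iterates by $x^0,\dots,x^b$ and the sampled losses, or minibatch averages, by $\phi_0,\dots,\phi_{b-1}$. Put $\Delta_i=\nabla\phi_i(x^i)-\nabla\phi_i(x_*)$, and let

$$
\mathcal D_i(x,w)=\phi_i(x)-\phi_i(w)-\langle\nabla\phi_i(w),x-w\rangle .
$$

As in [1, 2], the three-point identity gives, for every $w$,

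$$
\begin{aligned}
\langle\Delta_i,x^i-w\rangle&=\mathcal D_i(w,x^i)+\mathcal D_i(x^i,x_*)-\mathcal D_i(w,x_*)\\
&\ge\frac\mu2\|x^i-w\|^2+\frac1{2L}\|\Delta_i\|^2-\frac L2\|w-x_*\|^2 .
\end{aligned}\tag{13}
$$

Let $\gamma\le1/(2L)$. We use reference points $w^i$ and write $d^i=x^i-w^i$.

For reshuffling, take $w^i=x_*-\gamma\sum_{j<i}\nabla\phi_j(x_*)$, so that $d^{i+1}=d^i-\gamma\Delta_i$. With $r=i\bmod n$, the variance formula for sampling without replacement gives

$$
\mathbb E\|w^i-x_*\|^2\le\gamma^2\Big(i^2G^2+\frac{r(n-r)}{n-1}\sigma^2\Big)\le\gamma^2\Big(i^2G^2+\frac n2\sigma^2\Big).
$$

For independent sampling, take $w^i=x_*-i\gamma g$. Then $d^{i+1}=d^i-\gamma(\Delta_i+\xi_i)$, where $\xi_i=\nabla\phi_i(x_*)-g$ has conditional mean zero and second moment at most $\sigma^2/m'$. Here we use $\|\Delta_i+\xi_i\|^2\le2\|\Delta_i\|^2+2\|\xi_i\|^2$.

In both cases, expanding the square and applying (13) gives

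$$
\mathbb E\|d^{i+1}\|^2\le(1-\gamma\mu)\mathbb E\|d^i\|^2+\gamma\big(\nu+L\gamma^2(b-1)^2G^2\big), \tag{14}
$$

where $\nu=L\gamma^2n\sigma^2/2$ for reshuffling and $\nu=2\gamma\sigma^2/m'$ for independent sampling. Also, $w^0=x_*$ and $w^b=x_*-b\gamma g$.

Let $\tau=b\gamma/p$, and let $x^+$ be the output of the round. The proximal map is nonexpansive and sends $x_*-\tau g$ to $x_*$. Averaging over the coin flip therefore gives

$$
\begin{aligned}
\mathbb E[\|x^+-x_*\|^2\mid x^b]&\le(1-p)\|x^b-x_*\|^2+p\|x^b-x_*+\tau g\|^2\\
&=\|d^b\|^2+p(1-p)\tau^2\|g\|^2 .
\end{aligned}\tag{15}
$$

### D.2 Halving the error

Suppose the expected squared error is at most $2\varepsilon$. Choose integers $k\ge2\kappa$ and $b\le k$, and run $\lceil2k/b\rceil$ rounds with

$$
\gamma=\frac1{\mu k},\qquad p=\min\Big\{1,\frac{15bD}k\Big\}.
$$

This takes between $2k$ and $3k$ loss steps, and at most $\min\{3k/b,45D\}$ proximal steps in expectation. By (14) and (15), the final expected squared error, divided by $\varepsilon$, is at most

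$$
2e^{-2}+\frac{3\nu}{\mu\varepsilon}+\frac{3B^2(b-1)^2}{k^2}+\frac{3(1-p)bD}{pk}.
$$

The second term equals $3S^2/(2k^2)$ for reshuffling and $6A/(m'k)$ for independent sampling. The last term is at most $1/5$. The sum is therefore below $1$ if $b-1\le k/(4B)$ and, respectively, $k\ge3S$ or $k\ge30A/m'$.

Put $B'=\max\{4B,1\}$. The following choices meet these conditions.

1. If $\kappa+A/m\le\bar B$, sample independently with $b=1$, $m'=\min\{m,\lceil A/\kappa\rceil\}$ and $k=\lceil30A/m'+2\kappa\rceil$. This costs $O(\kappa+A)$ gradients and $O(\kappa+A/m)$ proximal steps. Note that $A\le nB$ here.
2. Otherwise, if $A\le S+nB$, sample independently with $m'=1$, $k=\lceil30A+2\kappa\rceil$ and $b=\lceil k/B'\rceil$.
3. If $A>S+nB$, reshuffle with $k=\lceil3S+4nB\rceil$ and $b=n\lfloor k/(nB')\rfloor$. Here $S>\kappa n$, so $k\ge\max\{2\kappa,nB'\}$ and $b\ge k/(2B')$.

In cases 2 and 3, the expected proximal count is at most $\min\{6B',45D\}\le45\bar B$. When $B<1/4$, this inequality uses $D\le B$. In every case, the two costs of halving the error are

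$$
O\big(\kappa+\min\{A,S+nB\}\big)\qquad\text{and}\qquad O\big(\min\{\bar B,\kappa+A/m\}\big).
$$

### D.3 Summing over stages

Apply Section D.2 with targets $2^s\varepsilon$ for $s=\lceil\log_2(r_0/\varepsilon)\rceil-1,\dots,0$. At stage $s$, the quantities $A,D$ are multiplied by $2^{-s}$ and $S,B$ by $2^{-s/2}$. The gradient counts therefore sum to $O(K_*)$.

The expected proximal counts sum to $O(\bar B)$. Their sum is also at most a constant times

$$
\sum_s\Big(\frac{2^{-s}A}m+\min\{2^{-s}D,\kappa\}\Big)=O\Big(\frac Am+\kappa\log(2+\Gamma)\Big),
$$

with $\Gamma$ as in Section C.3. Hence $\mathbb EP\le CP_*$. ∎

## E Proofs of Theorems 3–5

### E.1 Proof of Theorem 3

Use $N$ from Section C. Remove $\frac\mu2\|x\|^2$ from each loss in (3), and let $\psi$ be $\frac\mu2\|x\|^2$ plus the indicator of $X$. The solution and the gradients at it are unchanged. Since $X$ is a cone,

$$
\operatorname{prox}_{\tau\psi}(x)=\frac{\Pi_Xx}{1+\tau\mu}.
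$$

Split each regularizer step into a projection, with $\beta_t=1$, and a shrinking step $x\mapsto(1-\zeta_t)x$, with $\zeta_t\le\tau\mu\le0.01$. Only the projection counts as a regularizer step. Assign $\beta_t=\gamma_t=0$ to shrinking steps, and $\zeta_t=0$ to all other steps.

A shrinking step starts at a point with $e_t=u_t=v_t=0$. Lemma 1 therefore holds with $1-\gamma_t\mu$ replaced by $1-\zeta_t$ in (5) and (6). Because the run is matched, the window satisfies $\sum_t\zeta_t\le\mu H+0.01$. Two proofs need adjustment.

In Lemma 2 we now obtain $\sum_t\zeta_t\ge0.49$, so $H\ge1/(3\mu)$ still holds. The sum of the nonnegative terms in (5) is at most

$$
2Z(\mu H+0.01)-0.98Z\le2\mu ZH,
$$

so the other two conclusions hold as well.

In Lemma 4, the terms $\zeta_t\sum_{i\in J}|y_{t,i}|$ sum to at most $(2Z/\theta)(\mu H+0.01)\le2U$. The terms $\beta_te_t$ sum to at most $U$. This gives the same total $(4/\eta+3)U$ as before.

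Lemmas 3 and 5 are unaffected, and Sections C.1 and C.2 give (4). ∎

### E.2 Proof of Theorem 4

Use (3) with $N=\delta A/160$, and replace $\psi$ by the indicator of $X$. Assumption 1 and Lemma 1 still hold, with $\beta_t=1$ on regularizer steps. Apply Lemma 3 to these steps with $\eta=1/4$. All of them are marked, so the closed blocks correspond to consecutive segments.

Since $\bar B\ge2^{16}$, we have $2\ell_0\le3H/16$. By Lemma 5, the blocks that are not closed have total stepsize at most $H/8+3H/16+0.06H<H/2$. The closed blocks therefore satisfy $\sum_Ih_I\ge H/2\ge1/(6\mu)$.

Take $J_I=\{i:\omega_{I,i}>h_I/n\}$. Every index in $J_I$ is used in $I$, so $\sum_I|J_I|\le K\le N^2/A$. Lemma 4 now gives

$$
\sum_Ih_I\delta_I\le\Big(\frac{12\delta}{160}+\frac\delta4\Big)H<\frac{\delta H}2\le\delta\sum_Ih_I . \qquad ∎
$$

### E.3 Proof of Theorem 5

Take the problem from Theorem 1 with $nM$ losses and $m=M$, and give $n$ losses to each client. At $x_*=0$, each client's gradients have variance $\sigma^2(1-1/n)$, and their mean has squared norm $G^2+\frac{\sigma^2}n(1-1/M)$.

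Let $x_t$ be the average of the client models. At a local step, define $e_t$ and $u_t$ as the averages of the clients' values, and let $\omega_t$ put weight $\gamma_t/M$ on each of the $M$ chosen losses. At a communication round, evaluate $e_t$ and $u_t$ at $x_t$.

Each relation in Lemma 1 is linear or bounds a norm by a linear expression, and all clients share $\gamma_t$ and $\beta_t$. The relations therefore survive averaging. Sections B, C.1 and C.2 then apply to the averaged sequence, with $nM$ in place of $n$ and with $K$ equal to $M$ times the number of local steps. They give

$$
K\ge c\min\{A,nMB\},\qquad P+1\ge c\min\{\bar B,A/M\}.
$$

Dividing the first inequality by $M$ completes the proof. ∎
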